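\documentclass[11pt, onecolumn, a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Limits of the Basic Stochastic Network Calculus:\\ Rigidity and a $\log\log$ Law for Independent Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang's basic stochastic network calculus has very simple rules, but its {\em maximum-backlog-centric (m.b.c)} traffic model is known to be deterministic on stationary ergodic flows. This paper studies how far the defect can be removed by changing the models and keeping the rules. For the general case, any pair of models that contains the deterministic ones and obeys the concatenation, per-flow service and backlog rules exactly is shown to imply the m.b.c arrival curve and, for deterministic inputs, the stochastic service curve. For the independent case, an obstruction is found that survives arbitrarily low load and any constant loss in the bound. Suppose a model is invariant under a common rescaling of time and data, and bounds the backlog of independent links in tandem by convolving their bounding functions. Then every stationary ergodic link of bounded capacity that receives an integrable bounding function has a deterministic service guarantee. For on-off links with independent slots, at a fixed load below one, the cost of dropping any one of integrability, constant loss and invariance is determined up to constants. It is, respectively, a bounding function whose integral up to $x$ is $\log\log x$, a factor $\log\log N$ on paths of $N$ links, and a factor $\log\log H$ on time scales up to $H$.
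\end{abstract}

\section{Introduction}\label{sec_1}

The appeal of network calculus \cite{Chang,LBT} is that each flow and each server is described once, after which a few rules give guarantees for a whole network. The basic calculus of Jiang \cite{Jiang} was designed to bring the same convenience to stochastic guarantees. It describes a flow or a server by a curve and a bounding function. Three of its five properties concern us here:
\begin{itemize}
\item[(P.2)] {\bf (Concatenation)} Service curves along a path are combined as in the deterministic calculus. Bounding functions are combined by (min, +) convolution in general, and by ordinary convolution if the servers are independent.
\item[(P.4)] {\bf (Per-Flow Service)} The curve of the cross traffic is subtracted from the service curve.
\item[(P.5)] {\bf (Service Guarantees)} The combined bounding function bounds the probability that the deterministic backlog bound is exceeded by a given amount.
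\end{itemize}

These rules are obtained from two definitions that take a supremum over the whole past, the {\em m.b.c stochastic arrival curve} and the {\em stochastic service curve}. Ciucu and Schmitt \cite{CS} showed that, for a stationary ergodic flow, the probability controlled by the first definition tends to zero or one. They observed that other formulations need more assumptions or more involved rules, and concluded that there is no free lunch. Their proof concerns one particular definition. It leaves open whether a better definition could support the same rules, perhaps at the cost of some spare capacity and a constant factor. The contribution of this paper is a set of lower bounds that do not depend on the definition, together with examples that attain them.

First, we treat the general case. We prove that if the three rules hold exactly and deterministic curves are included, then the traffic model implies the m.b.c curve. The server model likewise implies the stochastic service curve for every deterministic input. The curves and bounding functions are unchanged, and no stationarity is assumed.

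Second, we treat the independent case, where our main result lies. We ask only that the convolution rule be correct up to a constant factor, at one load, which may be as low as desired. We also ask that the model be {\em unit-free}, meaning that a description remains valid when time and data are measured in proportionally finer units. We prove that a stationary ergodic link with bounded capacity and an integrable bounding function then has a deterministic guarantee. With (P.4), the same holds for flows. The proof uses a tandem in which independent copies of one link run on many time scales, arranged like the marks on a ruler.

Third, we find the size of the obstruction. For an on-off link, a model with these two properties must use a bounding function $g$ with $\int_0^x g=\Omega(\log\log x)$, although the backlog at the link has an exponential tail. At every fixed load below one, we construct such a model with $g(x)=O(1/(x\log x))$. We also give matching bounds when the constant factor or the unit-free property is dropped instead. The constructions concern concatenation and backlog only.

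Section \ref{sec_2} fixes notation and states the rules. Section \ref{sec_3} contains the general case, and Section \ref{sec_4} the lower bounds for the independent case. Section \ref{sec_5} gives the matching constructions and discusses related work. Section \ref{sec_6} concludes.

\section{Network Model and Preliminaries}\label{sec_2}

\subsection{Network Model and Notation}

Time is slotted. A {\em flow} is a nondecreasing process $A(t)$, $t=0,1,\dots$, with $A(0)=0$, and $A(s,t)=A(t)-A(s)$. A {\em curve} is a deterministic nondecreasing function that vanishes at $0$. A {\em bounding function} is nonnegative, nonincreasing and right-continuous. We write
$$
(f\otimes g)(x)=\inf_{0\le y\le x}[f(y)+g(x-y)],\qquad [x]_1=\min(x,1),\qquad \mu(g)=\int_0^\infty [g(x)]_1\,dx .
$$
For bounding functions $g^1,\dots,g^N$, let $X_1,\dots,X_N$ be independent, with values in $[0,\infty]$ and $P\{X_n>x\}=[g^n(x)]_1$. The convolution used for independent servers in \cite{Jiang} is
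$$
(g^1\star\cdots\star g^N)(x)=P\{X_1+\cdots+X_N>x\}.
$$
The relation $X\le_{st}Y$ means that $P\{X>x\}\le P\{Y>x\}$ for all $x$.

A {\em server} is a random causal map from an input flow $A$ to an output flow $A^*\le A$. Its backlog is $B=A-A^*$. It has deterministic service curve $\beta$ if always $A^*\ge A\otimes\beta$. A flow has deterministic arrival curve $\alpha$ if always $A(s,t)\le\alpha(t-s)$.

A {\em link} is a work-conserving server with a random capacity $c(t)\ge0$ in slot $t$. We identify it with $S(t)=c(1)+\cdots+c(t)$. Its output is $A^*(t)=\min_{s\le t}[A(s)+S(s,t)]$. If $c(t)\le C$, it is a stochastic strict server in the sense of \cite{Jiang}, with ideal service $Ct$ and impairment $Ct-S(t)$. Iterating the output formula shows that links $S^1,\dots,S^N$ in tandem, fed with the flow $rt$, have total backlog
\begin{equation}\label{e_path}
B(t)=\max_{0\le s_0\le\cdots\le s_N=t}\ \sum_{n=1}^N\big[r(s_n-s_{n-1})-S^n(s_{n-1},s_n)\big].
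\end{equation}

We extend $S$ to real times by linear interpolation. For a rate $R$, the {\em deficit} $D(s,t)=R(t-s)-S(s,t)$ then satisfies
\begin{equation}\label{e_int}
D(s,t)=\int_0^1 D(\lfloor s+w\rfloor,\lfloor t+w\rfloor)\,dw .
\end{equation}
For a positive integer $H$, the {\em dilation} of $S$ is the link $S_H(t)=HS(t/H)$. It is the same fluid link, described in units of time and data that are $H$ times smaller. In particular, all rates are unchanged.

\subsection{Background on the Basic Calculus}\label{sec_22}

In \cite{Jiang}, $A\sim_{mb}\langle f,\alpha\rangle$ and $S\sim_{sc}\langle g,\beta\rangle$ mean, respectively, that for all $t,x\ge0$,
\begin{eqnarray}
P\Big\{\max_{0\le u\le s\le t}[A(u,s)-\alpha(s-u)]>x\Big\}&\le& f(x),\label{e_mb}\\
P\Big\{\max_{0\le s\le t}[A\otimes\beta(s)-A^*(s)]>x\Big\}&\le& g(x).\label{e_sc}
\end{eqnarray}

We now let a {\em traffic model} be any relation $A\sim\langle f,\alpha\rangle$, and a {\em server model} any relation $S\sim\langle g,\beta\rangle$. Nothing is assumed about how they are defined. The rules we consider are the following.
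\begin{itemize}
\item[(D)] A flow with deterministic arrival curve $\alpha$ satisfies $A\sim\langle0,\alpha\rangle$. A server with deterministic service curve $\beta$ satisfies $S\sim\langle0,\beta\rangle$.
\item[(P.2)] If $S^1\sim\langle g^1,\beta^1\rangle$ and $S^2\sim\langle g^2,\beta^2\rangle$, their tandem satisfies $S\sim\langle g^1\otimes g^2,\beta^1\otimes\beta^2\rangle$.
\item[(P.4)] Let a server with two inputs offer the deterministic service curve $\beta$ to their sum. If the second input satisfies $A_2\sim\langle f,\alpha\rangle$ and $\beta-\alpha$ is a curve, then the server seen by the first input satisfies $S\sim\langle f,\beta-\alpha\rangle$.
\item[(P.5)] If $A\sim\langle f,\alpha\rangle$ is fed to $S\sim\langle g,\beta\rangle$, then for all $t,x\ge0$,
$$P\{B(t)>x+\sup_s[\alpha(s)-\beta(s)]\}\le f\otimes g(x).$$
\end{itemize}
For the models (\ref{e_mb}) and (\ref{e_sc}), these rules are contained in Lemmas 3.2 and 3.5 and Theorems 3.2, 3.4 and 3.5(i) of \cite{Jiang}. Note that $0\otimes g=g$.

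\section{General Case Analysis}\label{sec_3}

In this section, we recover the two definitions from the rules. The method is to surround the element under study with deterministic elements that store its largest past deficit as backlog.

\subsection{Server Model}

\begin{theorem}\label{t_server}
{\bf (Rigidity of the Server Model)} Suppose (D), (P.2) and (P.5) hold. If $S\sim\langle g,\beta\rangle$, then (\ref{e_sc}) holds for every deterministic input $A$.
\end{theorem}

\begin{proof}
Fix $t\ge1$ and $C\ge A(t)$, and let $b=A\otimes\beta$. Then $b\le A$. Define the curves
$$
\alpha(s)=C\min(s,t),\qquad \beta'(s)=b(t)-b(\max(t-s,0)).
$$
The flow $\alpha$ is concave, so it has deterministic arrival curve $\alpha$. Send it through three servers. The first convolves its input with $A$, the second is $S$, and the third convolves its input with $\beta'$. By (D) and (P.2), this tandem is described by $\langle g,\nu\rangle$, where $\nu=b\otimes\beta'$.

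From the definition of $\beta'$, we have $\nu(t)=b(t)$. For $s\ge t$, $\alpha(s)-\nu(s)\le Ct-b(t)$. For $s<t$, $\alpha(s)-\nu(s)\le Ct-C\le Ct-b(t)$. Hence $\sup_s[\alpha(s)-\nu(s)]=Ct-b(t)$.

Since $C\ge A(t)$, the output $\alpha\otimes A$ of the first server equals $A$ on $[0,t]$. By causality, the output of $S$ on $[0,t]$ is its response $A^*$ to $A$. The total backlog at $t$ is therefore
$$
Ct-\min_{s\le t}[A^*(s)+b(t)-b(s)]=Ct-b(t)+\max_{s\le t}[b(s)-A^*(s)].
$$
Applying (P.5) gives (\ref{e_sc}).
\end{proof}

\subsection{Traffic Model}

\begin{theorem}\label{t_traffic}
{\bf (Rigidity of the Traffic Model)} Suppose (D), (P.2), (P.4) and (P.5) hold. If $A\sim\langle f,\alpha\rangle$, then $A\sim_{mb}\langle f,\alpha\rangle$.
\end{theorem}

\begin{proof}
Fix $x\ge0$ and $C>x$, and let $\beta(s)=\alpha(s)+Cs$. Consider the server with two inputs given by
$$
A_2^*=A_2,\qquad A_1^*(s)=\max_{0\le v\le s}\big[(A_1+A_2)\otimes\beta(v)-A_2(v)\big].
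$$
The bracket is at most $A_1(v)$ and vanishes at $v=0$, so $A_1^*$ is a valid output. Taking $v=s$ shows that the sum of the inputs receives the service curve $\beta$. Set $A_2=A$. By (P.4), the server seen by the first input is described by $\langle f,Ct\rangle$.

Apply Theorem \ref{t_server} to this server with the input $A_1(s)=Cs$. The bracket equals $Cv-W(v)$, where $W(v)=\max_{u\le v}[A(u,v)-\alpha(v-u)]\ge0$. Thus
$$
Cs-A_1^*(s)=\min_{v\le s}[C(s-v)+W(v)]\ge\min(C,W(s)).
$$
Since $C>x$, we obtain $P\{\max_{s\le t}W(s)>x\}\le f(x)$, which is (\ref{e_mb}).
\end{proof}

{\bf Remark:} Together with \cite{Jiang}, this shows that the m.b.c model is the largest traffic model for which the four rules can hold.

\section{Independent Case Analysis}\label{sec_4}

\subsection{The Difficulty}

The proofs above rely on exact curves, and they say nothing about a calculus that keeps some capacity in reserve. A tandem of identical links does not help either. With spare capacity and exponential tails, its backlog grows linearly with its length \cite{Fidler}, as the convolution rule predicts. It is therefore plausible that the rule could be saved by a margin in rate and a constant factor. The next definitions make this precise.

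A {\em link model} is a relation $S\sim\langle g,Rt\rangle$, $R>0$, for links, which depends only on the law of the capacity process.

\begin{definition}\label{d_add}
Let $0<\lambda\le1$, $0<\varepsilon<1$ and $K\ge1$. A link model is {\em additive} with parameters $(\lambda,\varepsilon,K)$ if the following holds. Whenever independent links $S^n\sim\langle g^n,Rt\rangle$, $n=1,\dots,N$, are placed in tandem and fed with the flow $\lambda Rt$, then for all $t,x\ge0$,
$$
(g^1\star\cdots\star g^N)(x)\le\varepsilon\quad\Longrightarrow\quad P\{B(t)>Kx\}\le1/2 .
$$
The factor $K$ is a constant. When it is allowed to depend on $N$, we write $K_N$.
\end{definition}

\begin{definition}\label{d_unit}
A link model is {\em unit-free} if $S\sim\langle g,Rt\rangle$ implies $S_H\sim\langle g(\cdot/H),Rt\rangle$ for all positive integers $H$.
\end{definition}

In \cite{Jiang}, a link is described by an m.b.c curve of its impairment, that is, by the condition $P\{\max_{u\le s\le t}D(u,s)>x\}\le g(x)$. This model is unit-free by (\ref{e_int}). It is additive with parameters $(1,1/2,1)$ by Theorems 4.2 and 3.5(i) of \cite{Jiang}. Definition \ref{d_add} asks for much less, since $\lambda$ and $\varepsilon$ may be tiny and $K$ may be huge.

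\subsection{The Ruler Tandem}

Let $S$ be a link with capacities at most $C$, and let $0<r\le C$. For integers $1\le y\le T$, define
$$
m(y,T)=\inf_{s=0,1,\dots}E\max_{s\le u<s+T}\big[ry-S(u,u+y)\big].
$$
This is the expected shortfall of the link in the worst of $T$ intervals of length $y$.

For $n=1,\dots,2^L-1$, let $H_n$ be the largest power of two dividing $n$, and let $S^n$ be independent copies of $S$. The {\em ruler tandem of depth $L$} has the $H_n$-dilation of $S^n$ as its $n$th link. Its scales are thus $1,2,1,4,1,2,1,8,\dots$ For each $j<L$ there are $2^{L-1-j}$ links of scale $2^j$, so
\begin{equation}\label{e_sums}
\Lambda:=\sum_nH_n=L2^{L-1},\qquad \sum_nH_n^2\le2\Lambda^2/L^2 .
\end{equation}

\begin{lemma}\label{l_ruler}
Let $y\le T\le L^{1/8}$, and feed the ruler tandem with the flow $rt$. For all sufficiently large $t$,
$$
P\Big\{B(t)\ge\Lambda\big(m(y,T)-7CL^{-1/8}\big)\Big\}\ge1-1/L .
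$$
\end{lemma}

\begin{proof}
We construct one choice of times in (\ref{e_path}). Let $\tau=T+L^{3/4}$ and $t\ge y\Lambda+\tau2^L$. Put
$$
z_0=t-y\Lambda-\tau2^L,\qquad z_{2^L}=t-y\Lambda,\qquad o_n=y\sum_{i<n}H_i .
$$
Link $n$ will be offered the interval $J_n=(z_n+o_n,\ z_n+o_{n+1}]$, which has length $yH_n$.

{\em Step 1: choosing the intervals.} Process the links in order of decreasing scale. The indices $n\pm H_n$ are multiples of $2H_n$, so
$$\bar z_n=(z_{n-H_n}+z_{n+H_n})/2$$
is known when link $n$ is reached. Among the $T$ consecutive integers starting at $\lceil(\bar z_n+o_n)/H_n\rceil$, let $u_n$ be the first that maximizes $ry-S^n(u,u+y)$. Let $Y_n$ be the maximum, and set $z_n=H_nu_n-o_n$. Then
\begin{equation}\label{e_disp}
0\le z_n-\bar z_n<TH_n .
\end{equation}
In particular, all $z_n$ are nonnegative. We have $J_n=(H_nu_n,H_n(u_n+y)]$. Over this interval, the input exceeds the capacity of the $n$th link by $H_nY_n$.

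The range of $u_n$ depends only on links processed earlier, and $S^n$ is independent of them. Given those links, $Y_n$ therefore has mean at least $m(y,T)$. It lies in $[ry-Cy,ry]$, so its conditional variance is at most $C^2y^2/4$. The centered variables are martingale differences. By Chebyshev's inequality and (\ref{e_sums}),
\begin{equation}\label{e_gain}
\sum_nH_nY_n\ge\Lambda\big(m(y,T)-CL^{-1/8}\big)
\end{equation}
fails with probability at most $y^2L^{1/4}/(2L^2)\le1/L$.

{\em Step 2: most intervals are in the right order.} Fix any outcome of the links. Associate with $n$ the dyadic range $[n-H_n,n+H_n]$. Define the {\em slope} of a range $[a,b]$ as $(z_b-z_a)/(b-a)$. The full range $[0,2^L]$ has slope $\tau$. If the range of $n$ has slope $\sigma$, its two halves have slopes
$$\sigma\pm(z_n-\bar z_n)/H_n .$$
Descend from the full range by choosing halves with a fair coin. The slopes form a martingale, with increments at most $T$ in absolute value by (\ref{e_disp}). By Kolmogorov's maximal inequality, the probability that the descent meets a slope below $T$ is at most
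$$LT^2/(\tau-T)^2=T^2L^{-1/2}.$$

Call $n$ {\em kept} if its range and all dyadic ranges containing that range have slope at least $T$. Otherwise call it {\em dropped}. At each scale the descent visits a uniformly chosen range. Hence
\begin{equation}\label{e_drop}
\Lambda':=\sum_{n\ \mathrm{dropped}}H_n\le T^2L^{-1/2}\Lambda .
\end{equation}

If $n$ is kept, both halves of its range have nonnegative slope, so $z_{n-H_n}\le z_n\le z_{n+H_n}$. Moreover, each of $n\pm H_n$ is either kept or one of $0$ and $2^L$. Inserting the kept indices in order of decreasing scale shows that $z_n$ is nondecreasing over the kept indices and stays in $[z_0,z_{2^L}]$. The kept intervals $J_n$ are therefore disjoint, appear in the order of the links, and lie in $(z_0,t]$.

{\em Step 3: the backlog.} In (\ref{e_path}), give each dropped link an empty interval. Give each kept link its interval $J_n$ and the gap that follows it, up to the next kept interval or to $t$. The gaps have total length at most $\tau2^L+y\Lambda'$, and each of their slots contributes at least $-C$. Since $Y_n\le Cy$,
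$$
B(t)\ge\sum_{n\ \mathrm{kept}}H_nY_n-C\tau2^L-Cy\Lambda'\ge\sum_nH_nY_n-C\tau2^L-2Cy\Lambda' .
$$
Here $\tau2^L=2\tau\Lambda/L\le4L^{-1/4}\Lambda$, and $y\Lambda'\le L^{-1/8}\Lambda$ by (\ref{e_drop}). Combining these estimates with (\ref{e_gain}) proves the lemma.
\end{proof}

{\bf Remark:} Spare capacity normally limits the backlog because waiting for a bad interval drains the queues. In the ruler tandem, all $L$ scales share the same waiting time. Their displacements cancel to order $\sqrt L$, while their gains add to order $L$. The cost of waiting thus becomes negligible at every load.

\subsection{Lower Bounds}

\begin{theorem}\label{t_link}
{\bf (Degeneracy for Links)} Consider a unit-free link model that is additive with parameters $(\lambda,\varepsilon,K)$. Let $S\sim\langle g,Rt\rangle$ have bounded capacities, and let $\mu(g)<\infty$. Then, with $r=\lambda R$,
\begin{equation}\label{e_m}
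m(y,T)\le K\mu(g)\qquad\mbox{for all }1\le y\le T .
\end{equation}
If the capacities are also stationary and ergodic, then almost surely
\begin{equation}\label{e_det}
S(s,t)\ge\lambda R(t-s)-K\mu(g)\qquad\mbox{for all }s\le t .
\end{equation}
\end{theorem}

\begin{proof}
Let $C$ bound both $r$ and the capacities. The $n$th link of the ruler tandem is described by $\langle g(\cdot/H_n),Rt\rangle$. The convolution of these functions is the tail of $V=\sum_nH_nX_n$, where the $X_n$ are i.i.d. with mean $\mu=\mu(g)$. Truncating them at any level $a$ and using (\ref{e_sums}) gives
$$
E|V/\Lambda-\mu|\le\sqrt2\,a/L+2E\max(X_1-a,0).
$$
Thus $V/\Lambda\to\mu$ in probability as $L\to\infty$. For $\eta>0$ and large $L$, additivity yields $P\{B(t)>K\Lambda(\mu+\eta)\}\le1/2$ for all $t$. By Lemma \ref{l_ruler}, this forces
$$m(y,T)-7CL^{-1/8}\le K(\mu+\eta).$$
Letting $L\to\infty$ and then $\eta\to0$ gives (\ref{e_m}).

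In the stationary ergodic case, $\max_{0\le u<T}[ry-S(u,u+y)]$ increases almost surely to the essential supremum of $ry-S(0,y)$ as $T\to\infty$. By bounded convergence and (\ref{e_m}), this supremum is at most $K\mu$ for every $y$. Stationarity then gives (\ref{e_det}).
\end{proof}

\begin{theorem}\label{t_flow}
{\bf (Degeneracy for Flows)} Suppose (P.4) holds, and the server model restricted to links is a unit-free link model that is additive with parameters $(\lambda,\varepsilon,K)$. Let $A\sim\langle f,\gamma t\rangle$ have stationary ergodic increments, and let $\mu(f)<\infty$. Then for every $C>\gamma$, the flow almost surely has the deterministic arrival curve
$$
Ct+\frac{CK\mu(f)}{\lambda(C-\gamma)},\qquad t\ge1 .
$$
\end{theorem}

\begin{proof}
Give $A$ priority at a server of constant rate $C$. The capacity that $A$ leaves unused defines a link $S$, and $S\sim\langle f,(C-\gamma)t\rangle$ by (P.4). Let $r=\lambda(C-\gamma)$.

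Say that an {\em overload of length $y$} starts at $u$ if $A(u,u+v)\ge Cv$ for $v=1,\dots,y$. In that event $S(u,u+y)=0$, whatever the backlog at $u$. Suppose the event has positive probability. By ergodicity, the probability that such an overload starts in $\{s,\dots,s+T-1\}$ tends to one as $T\to\infty$, and it does not depend on $s$. Hence $m(y,T)\to ry$, and (\ref{e_m}) gives $y\le y_0:=K\mu(f)/r$.

Almost surely, then, every $u$ has some $1\le v\le y_0+1$ with $A(u,u+v)<Cv$. Starting at $s$, cut time into consecutive pieces of this kind until $t$ is reached. The last piece ends by time $t+y_0$, so $A(s,t)\le C(t-s+y_0)$.
\end{proof}

We next quantify the obstruction. Call a link {\em outage-prone} if its capacities are bounded and, for some $0<p<1$,
$$P\{c(t)=0\mid c(1),\dots,c(t-1)\}\ge p\qquad\mbox{for all }t .$$
Examples are an on-off link with i.i.d. slots and a Markov on-off link whose transition probabilities, and initial probability of being off, are positive.

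\begin{theorem}\label{t_loglog}
{\bf (The $\log\log$ Lower Bounds)} Consider a link model that is additive with parameters $(\lambda,\varepsilon,K_N)$. Let $S$ be outage-prone, with $S_H\sim\langle g_H(\cdot/H),Rt\rangle$ for $H=1,2,4,\dots$ There is $c_0>0$ such that, for all large $L$ and $N=2^L-1$,
\begin{equation}\label{e_trade}
K_N\cdot\frac1L\sum_{j=0}^{L-1}\int_0^{4^L}[g_{2^j}(x)]_1\,dx\ \ge\ c_0\ln L .
\end{equation}
In particular:
\begin{itemize}
\item[(i)] If $g_H=g$ for all $H$ and $K_N$ is bounded, then $\int_0^x[g]_1=\Omega(\log\log x)$.
\item[(ii)] If $g_H=g$ for all $H$ and $\mu(g)<\infty$, then $K_N=\Omega(\log\log N)$ along $N=2^L-1$.
\item[(iii)] If $K_N$ is bounded, then $\max_{2^j\le H}\mu(g_{2^j})=\Omega(\log\log H)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r=\lambda R$, let $C$ bound $r$ and the capacities, and take
$$T=\lfloor L^{1/8}\rfloor,\qquad y=\Big\lfloor\frac{\ln L}{16\ln(1/p)}\Big\rfloor .$$
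The $T$ intervals in the definition of $m(y,T)$ include $\lfloor T/y\rfloor$ disjoint ones. Given its past, each has zero capacity with probability at least $p^y\ge L^{-1/16}$. Therefore
$$m(y,T)\ge ry-Cy(1-L^{-1/16})^{\lfloor T/y\rfloor}=ry-o(1).$$
By Lemma \ref{l_ruler}, for large $L$ and $t$ the ruler tandem has $P\{B(t)>\Lambda ry/2\}>1/2$.

Put $x=\Lambda ry/(2K_N)$, which is at most $4^L$ for large $L$. Let the $X_n$ be independent with tails $[g_{H_n}]_1$. Additivity forces $P\{\sum_nH_nX_n>x\}>\varepsilon$. Since $H_n\ge1$, this event implies $\sum_nH_n\min(X_n,4^L)\ge x$. Markov's inequality now gives
$$
\varepsilon x\le\sum_nH_nE\min(X_n,4^L)=\frac\Lambda L\sum_{j=0}^{L-1}\int_0^{4^L}[g_{2^j}]_1 .
$$
This is (\ref{e_trade}). Statements (i) -- (iii) are special cases.
\end{proof}

\section{Link Models Attaining the Lower Bounds}\label{sec_5}

We now show that each of the three bounds in Theorem \ref{t_loglog} has the right order. Throughout, $0<\lambda<1$ is fixed and
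$$\kappa_0=3+2\ln\frac1{1-\lambda}.$$

Say that a link has {\em scale} $h>0$ at rate $R$ if
\begin{equation}\label{e_scale}
E\,e^{D(s,t)/h}\le e\qquad\mbox{for all integers }0\le s\le t .
\end{equation}
By Jensen's inequality, it then has every larger scale. By (\ref{e_int}) and Jensen's inequality, (\ref{e_scale}) extends to real times, so $S_H$ has scale $Hh$.

If the impairment $Ct-S(t)$ is $(\sigma(\theta),\rho(\theta))$-upper constrained \cite{Chang} and $R\le C-\rho(\theta)$, then $Ee^{\theta D(s,t)}\le e^{\theta\sigma(\theta)}$. The link then has scale $\max(1/\theta,\sigma(\theta))$. In particular, an on-off link with i.i.d. slots has a finite scale at every rate below its mean capacity. Both Theorem \ref{t_loglog} and the results below apply to it.

\subsection{A Backlog Bound for Many Time Scales}

\begin{lemma}\label{l_upper}
Consider a tandem of independent links with scales $h_1,\dots,h_N$ at rate $R$, fed with the flow $\lambda Rt$. Give link $n$ a label $j_n\in\{1,2,\dots\}$, so that scales with the same label differ by a factor of at most two. Then for every $t$,
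$$
B(t)\le_{st}\sum_{n=1}^N2h_n\big(\kappa_0+4\ln(j_n+1)+E_n\big),
$$
where the $E_n$ are independent exponential variables of mean one.
\end{lemma}

\begin{proof}
Let $\delta_j=(1-\lambda)R/(j(j+1))$, so that $\sum_j\delta_j=(1-\lambda)R$. Suppose $k\ge1$ links have label $j$. Let $D_1,\dots,D_k$ be their deficits in path order, and let $h$ be their largest scale. Define
$$
B_j=\max_{0\le u_1\le v_1\le\cdots\le u_k\le v_k\le t}\Big[\sum_{i=1}^kD_i(u_i,v_i)-\delta_j(t-u_1)\Big].
$$
The sum in (\ref{e_path}) is the sum of the deficits of all links minus $(1-\lambda)R(t-s_0)$. Hence $B(t)\le\sum_jB_j$, where the sum is over the labels in use. The $B_j$ are independent.

Consider the grid $t,\ t-h/R,\ t-2h/R,\dots$ Round each $u_i$ up to a grid point $u_i'$. Let $v_i'$ be the larger of $u_i'$ and the result of rounding $v_i$ down. The order of the $2k$ times is preserved. Each interval either shrinks by at most $2h/R$, or has length below $h/R$ and becomes empty. Capacities are nonnegative, so $D_i(u_i,v_i)\le D_i(u_i',v_i')+2h$.

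A rounded sequence is determined by $2k$ gaps, each a nonnegative number of grid steps, whose lengths add up to $t-u_1'\le t-u_1$. Summing over the gaps, and using independence and (\ref{e_scale}), we get
$$
Ee^{B_j/h}\le e^{3k}\big(1-e^{-\delta_j/R}\big)^{-2k}\le e^{3k}(1+R/\delta_j)^{2k}\le e^{k(\kappa_0+4\ln(j+1))}.
$$
The last step uses $1+R/\delta_j\le(j+1)^2/(1-\lambda)$. By Markov's inequality,
$$B_j\le_{st}hk\big(\kappa_0+4\ln(j+1)\big)+hE,$$
with $E$ exponential of mean one. Since $h\le2h_n$ for each link with label $j$, summing over the labels proves the lemma.
\end{proof}

\subsection{Three Link Models}

Let $g_*(x)=1$ for $x\le1$, and $g_*(x)=1/(x(1+\ln x))$ for $x\ge1$. For $a\ge1$,
$$\int_0^ag_*=1+\ln(1+\ln a).$$

\begin{theorem}\label{t_upper}
{\bf (Matching Models)} Define a link model by setting $S\sim\langle g,Rt\rangle$ whenever $S$ has a scale $h$ at rate $R$, with $g$ given by one of the three formulas below. For independent links in tandem fed with $\lambda Rt$, write $G=g^1\star\cdots\star g^N$. The following hold for all $t,x\ge0$.
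\begin{itemize}
\item[(i)] With $g(x)=g_*(x/(\kappa h))$ and $\kappa=6\kappa_0+44$, the model is unit-free and
$$P\{B(t)>x\}\le2G(x).$$
\item[(ii)] With $g(x)=e^{1-x/h}$, the model is unit-free and
$$P\{B(t)>K_Nx\}\le G(x),\qquad K_N=2\kappa_0+8\ln(2+\log_2N).$$
\item[(iii)] With scales restricted to $h\ge R$ and $g(x)=e^{\kappa_0}(2+\log_2(h/R))^4e^{-x/(2h)}$,
$$P\{B(t)>x\}\le G(x).$$
For a fixed link $S$ of finite scale, the dilation $S_H$ receives a bounding function with $\mu(g)=O(H\log\log H)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (iii), apply Lemma \ref{l_upper} with $j_n=1+\lfloor\log_2(h_n/R)\rfloor$. The $n$th summand has tail at most $[g^n]_1$, and the summands are independent. This proves the bound. Also,
$$\mu(g)=2h\big(\kappa_0+4\ln(2+\log_2(h/R))+1\big),$$
and replacing $h$ by $Hh$ gives the last claim.

In (i) and (ii), the unit-free property holds because $S_H$ has scale $Hh$. For both, put $\Lambda=\sum_nh_n$ and use the labels $j_n=1+\lfloor\log_2(\Lambda/h_n)\rfloor$.

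For (ii), the weights $h_n/\Lambda$ have entropy at most $\log_2N$. By concavity,
$$\sum_nh_n\ln(j_n+1)\le\Lambda\ln(2+\log_2N).$$
Lemma \ref{l_upper} then gives $B(t)\le_{st}K_N\sum_nh_n(1+E_n)$, and the tail of $\sum_nh_n(1+E_n)$ is $G$.

For (i), let $V=\sum_nh_nX_n$, where the $X_n$ are i.i.d. with tail $g_*$. We must show that
\begin{equation}\label{e_goal}
P\{B(t)>\kappa x\}\le2P\{V>x\}.
\end{equation}
The truncated sum $V'=\sum_n\min(h_nX_n,\Lambda)$ has mean
$$
M=\sum_nh_n\big(1+\ln(1+\ln(\Lambda/h_n))\big)\ge\Lambda .
$$
Since $xg_*(x)\le1$, we have $E\min(X_n,a)^2\le2a$. Hence $V'$ has variance at most $2\Lambda^2$.

If $x<\Lambda$, then (\ref{e_goal}) holds because $V\ge\Lambda$. If $\Lambda\le x\le M/3$, then $x\le M-2\Lambda$. Chebyshev's inequality gives $P\{V'>x\}\ge1/2$, and (\ref{e_goal}) holds again.

It remains to consider $x\ge\Lambda$ with $M<3x$. For $a,b\ge1$, we have $g_*(ab)\ge g_*(a)g_*(b)$ and $g_*(a)\ge a^{-2}\ge e^{-a}$. Jensen's inequality with the weights $h_n/\Lambda$ gives $\sum_ng_*(\Lambda/h_n)\ge e^{1-M/\Lambda}$. Therefore
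$$
q:=\sum_nP\{h_nX_n>x\}\ge e^{-x/\Lambda}e^{1-M/\Lambda}\ge e^{-4x/\Lambda}.
$$
By independence, $P\{V>x\}\ge1-e^{-q}\ge\frac12e^{-4x/\Lambda}$.

On the other hand, $\ln(j_n+1)\le1+\ln(1+\ln(\Lambda/h_n))$. Lemma \ref{l_upper} thus gives
$$B(t)\le_{st}(2\kappa_0+8)M+2\sum_nh_nE_n .$$
Moreover,
$$E\exp\Big(\sum_n\frac{h_nE_n}{2\Lambda}\Big)=\prod_n\Big(1-\frac{h_n}{2\Lambda}\Big)^{-1}\le2 .$$
Using $M<3x$, the value of $\kappa$ and $x\ge\Lambda$, we conclude that
$$
P\{B(t)>\kappa x\}\le P\Big\{\sum_nh_nE_n>10x\Big\}\le2e^{-5x/\Lambda}\le e^{-4x/\Lambda}.
$$
This proves (\ref{e_goal}).
\end{proof}

{\bf Remark:} Section 5 of \cite{Jiang} aims to supply exponential bounding functions from the $(\sigma(\theta),\rho(\theta))$ description. By \cite{CS}, this cannot be done in general within the m.b.c model. Part (iii) supplies such functions for independent links at a fixed load below one, and the convolution rule then holds as written. Theorem \ref{t_loglog}(iii) shows that their dependence on the length of a slot cannot be removed.

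\subsection{Comparison and Other Related Work}

Table \ref{tbl} collects the results for an on-off link with i.i.d. slots, a rate $R$ below its mean capacity, and a fixed load $\lambda<1$. An additive model can meet any two of the three requirements in the table, but not all three.

\begin{table}[htb]
\caption{The cost of dropping one requirement while keeping the other two}
\begin{center}
\begin{tabular}{|l|l|c|}
\hline Requirement dropped & Optimal cost & Theorems \\\hline\hline
integrable bounding function & $\int_0^x[g]_1=\Theta(\log\log x)$ & \ref{t_loglog}(i), \ref{t_upper}(i) \\\hline
factor independent of $N$ & $K_N=\Theta(\log\log N)$, $N=2^L-1$ & \ref{t_loglog}(ii), \ref{t_upper}(ii) \\\hline
unit-free description & $\max_{2^j\le H}\mu(g_{2^j})=\Theta(\log\log H)$ & \ref{t_loglog}(iii), \ref{t_upper}(iii) \\\hline
\end{tabular}
\end{center}
\label{tbl}
\end{table}

The closest earlier work is \cite{CS}, which derives degeneracy from the definition (\ref{e_mb}). Theorem \ref{t_traffic} shows that this definition is forced by the exact rules. Theorems \ref{t_link} and \ref{t_flow} derive degeneracy from the relaxed independent-case rule, without reference to that definition.

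Other formulations avoid degeneracy by changing the rules. Burchard, Liebeherr and Patek \cite{BLP} work with bounded time scales. Ciucu, Burchard and Liebeherr \cite{CBL} give up some rate at each concatenation. Fidler \cite{Fidler} uses moment generating functions with one Chernoff parameter for the path, and obtains linear growth for homogeneous independent servers. The $\Omega(N\log N)$ lower bound of \cite{BLC} uses dependence between nodes, since a packet keeps its size along the path. In contrast, the links of the ruler tandem are fully independent.

Two techniques used here come from elsewhere. Lemma \ref{l_upper} applies the estimate of \cite{Fidler} within each class of scales and divides the spare rate in the manner of \cite{CBL}. Treating contributions of different sizes separately is standard for maximal paths, as in \cite{Martin}. Lemma \ref{l_ruler} adjusts a path on successive scales and controls its slope through a sum of squares. This idea goes back to the lower bounds for random matchings of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} and of Shor \cite{Shor}. Ganguly, Ginsburg and Nam \cite{GGN} used a multiscale construction of this kind to prove superlinear last passage times for i.i.d. weights with a critical heavy tail. In our construction the scales come from the arrangement of the links, and the link itself can be any link of bounded capacity. That generality is what yields Theorem \ref{t_link}.

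\section{Conclusions}\label{sec_6}

We have shown that the degeneracy of the basic calculus follows from its rules. In their exact form, together with the deterministic curves, the general-case rules force the m.b.c traffic model. The independent-case rule forces deterministic guarantees for stationary ergodic links of bounded capacity even at low load and with a constant loss, provided the model is unit-free and the bounding functions are integrable. For on-off links, the cost of giving up any one of these requirements is doubly logarithmic, and we have constructed models that attain it.

The lower bounds of Section \ref{sec_4} need very long paths. They limit what a calculus can guarantee uniformly over all tandems, while Theorem \ref{t_upper} shows that the necessary correction grows very slowly. It remains open whether the models of Section \ref{sec_5} can be extended to superposition, output characterization and dependent servers without a further loss.

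\end{document}
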